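# Price Expectations, Cobwebs, and Semiconcave Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Producers of several perishable goods revise their price forecasts by stochastic approximation. Flåm and Kaniovski proved almost sure convergence to rational expectations when every limit set of the mean dynamics is an isolated point. We require only that semiconcave Lyapunov functions separate the points of each limit set. If the mean price map is Lipschitz and takes its values in the interior of the compact convex price set, this condition is *necessary and sufficient* for convergence in all markets with that mean map and under all Robbins–Monro stepsizes. Here realized prices need only be measurable functions of forecasts and shocks, and stepsizes may depend on past observations. In the same setting we identify the maximal sets on which non-convergent forecasts can accumulate.

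Key words: cobweb models, rational expectations, stochastic approximation, converse Lyapunov theorem, semiconcavity, non-isolated fixed points.

## 1. INTRODUCTION

Suppose $N$ perishable goods must be produced one period before they are sold. At date $t$ the producers act on a price forecast $x^t\in R^N$. A shock $\xi^t$ then occurs, and the market clears at the price vector $p^t=p(x^t,\xi^t)$. The forecast is revised according to

$$x^{t+1}=(1-\lambda_t)x^t+\lambda_t\,p(x^t,\xi^t), \tag{1}$$

with stepsizes $\lambda_t\in\,]0,1]$. A forecast is *rational* if it is a fixed point of the mean price map $f(x):=Ep(x,\xi)$. Our question is:

(\*) *Which mean price maps guarantee that producers learn a rational forecast?*

Flåm and Kaniovski [11, Theorem 1] gave a sufficient condition. If every limit set of $\dot x=f(x)-x$ (every compact, connected, invariant, internally chain recurrent set) is an isolated point, then (1) converges almost surely. Their proof rests on the theorem of Benaïm [3] that the set $\omega$ of cluster points of $\{x^t\}$ is a limit set. For general vanishing perturbations of a flow, that theorem is best possible [6]. For (1) it is not. When $f$ is the identity, the whole price set is a limit set, and yet $\{x^t\}$ converges, being a bounded martingale. So we sharpen the question:

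(\*) *What must replace chain recurrence when perturbations have mean zero and stepsizes are square summable?*

Our answer is stated in terms of semiconcave functions that do not increase along the mean dynamics. If such functions separate the points of each limit set, then (1) converges. This contains the theorem of [11], where there is nothing to separate. Conversely, let $f$ be Lipschitz with values in the interior of the price set, and suppose that two points cannot be separated. We construct a market with mean map $f$, and stepsizes depending on past prices, such that with probability close to one the forecasts accumulate at both points. The price function of this market is measurable, but need not be continuous.

Earlier advances beyond the limit set theorem supply sufficient conditions. Some use a Lyapunov function [12], or a gradient structure with a Łojasiewicz inequality [17]. Some use shadowing under rapidly decreasing stepsizes [4, Section 8]. Others exclude unstable sets by means of non-degenerate noise [5], [13], [14]. Converse Lyapunov theorems for the differential equation have been applied when there is one globally stable equilibrium [18]. We know of no earlier necessary and sufficient condition that allows an arbitrary set of fixed points.

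Several ideas below are borrowed. The sufficiency proof is a supermartingale argument in the manner of Robbins and Siegmund [15], applied to a family of functions as in Ermoliev's quasi-Fejér method [9]. Describing recurrence through Lyapunov functions goes back to Auslander [2] and Conley [7]. Fathi and Pageault [10] matched Lipschitz Lyapunov functions with chains whose jumps have a small sum. Obtaining such a function as the value of a gambling problem follows Dubins and Savage [8]. Our contribution is to identify semiconcavity as the regularity that corresponds to (1), and to prove the converse.

Section 2 fixes the setting. Section 3 contains the theorems, two corollaries, and examples showing that neither $C^1$ nor Lipschitz functions can replace semiconcave ones. Section 4 comments on the scope of the results.

## 2. ASSUMPTIONS AND PRELIMINARIES

**2.1. Stepsizes.** Let $\mathcal F_t$ be the sigma-field generated by $\xi^0,\dots,\xi^{t-1}$. The stepsizes are *admissible* if each $\lambda_t\in\,]0,1]$ is $\mathcal F_t$-measurable and, almost surely,

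$$\sum\lambda_t=\infty,\qquad \sum\lambda_t^2<\infty. \tag{2}$$

The deterministic sequences of [11] are admissible. So are rules satisfying (2) that let past forecast errors determine the weight of the next observation.

**2.2. Uncertainty.** The shocks are independent and identically distributed in a measurable space $\Xi$. No non-degeneracy is assumed. We shall use the standard fact that a square integrable martingale converges almost surely if the conditional variances of its increments are almost surely summable.

**2.3. Prices.** Forecasts and realized prices lie in a compact convex set $X\subset R^N$. A *market* consists of a shock distribution and a jointly measurable map $p:X\times\Xi\to X$. Its mean map $f:X\to X$ is always assumed continuous. For converse statements we also require that

$$f\text{ is Lipschitz and } f(X)\subset\operatorname{int}X. \tag{3}$$

The inclusion leaves room for prices to deviate from their mean in every direction.

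**2.4. The Problem.** We call $f$ *learnable* if (1) converges almost surely to a fixed point of $f$ for every market with mean map $f$, all admissible stepsizes, and every $x^0\in X$. The limit may be random. We want to characterize the learnable maps.

**2.5. The Differential Equation.** Put $h(x):=f(x)-x$ and consider

$$\dot x=h(x). \tag{4}$$

As in [3], [11], we assume throughout that $h$, extended to a bounded continuous field on $R^N$, has unique integral curves $\Phi(\tau,x)$. Under (3) we extend $h$ by composing it with the projection onto $X$, which gives a bounded Lipschitz field. Solutions starting in $X$ stay there [11, Proposition 1].

A *limit set* is a nonempty compact connected set $\Lambda\subseteq X$, with $\Phi(\tau,\Lambda)=\Lambda$ for all $\tau\ge0$, which is internally chain recurrent. The last property means that for all $y\in\Lambda$ and $\delta,\tau>0$ there are points $y=y_0,\dots,y_k=y$ of $\Lambda$, with $k\ge1$, and times $\tau_i\ge\tau$, such that $|\Phi(\tau_i,y_i)-y_{i+1}|<\delta$ for $i<k$.

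Benaïm's theorem ([3, Theorem 1.2]; see also [4, Proposition 4.1 and Theorem 5.7]) applies to individual paths. It says that the cluster points of a sequence $x^{t+1}=x^t+\lambda_t[h(x^t)+e^t]$ in $X$ form a limit set whenever $\lambda_t\to0$, $\sum\lambda_t=\infty$, and $\sum\lambda_te^t$ converges. With $e^t:=p^t-f(x^t)$ these conditions hold almost surely. Hence

$$\omega\text{ is almost surely a limit set.} \tag{5}$$

A function $V:R^N\to R$ is *semiconcave* if $V-C|\cdot|^2$ is concave for some $C\ge0$. Functions with a Lipschitz gradient are semiconcave, and so are their finite minima. A semiconcave function is Lipschitz on $X$ and has one-sided directional derivatives $V'(x;v)$.

**Definition 1.** *A Lyapunov function on a set $U$ is a semiconcave function $V:R^N\to R$ such that*

$$V'(x;h(x))\le0\quad\text{for all }x\in U\cap X.$$

*It separates $a$ and $b$ if $V(a)\ne V(b)$. Two points of $X$ are equivalent if no Lyapunov function on $X$ separates them. The equivalence classes, which are compact, are simply called classes.* □

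No strict decrease is demanded. The Lyapunov functions on $X$ are just the semiconcave functions that do not increase along solutions of (4) in $X$.

**Proposition 1.** *Let $V$ be a Lyapunov function on an open set $U$. There is a constant $C_V$ such that, for every market with mean map $f$ and all admissible stepsizes,*

$$E[V(x^{t+1})\mid\mathcal F_t]\le V(x^t)+C_V\lambda_t^2\quad\text{on }\{x^t\in U\}. \tag{6}$$

*Moreover, $V$ is constant on $\omega$ almost surely on the event $\{\omega\subset U\}$.*

Proof. The increment $\Delta:=x^{t+1}-x^t$ has conditional mean $\lambda_th(x^t)$ and norm at most $\lambda_t\operatorname{diam}X$. The function $g(z):=V(x^t+z)-C|z|^2$ is concave. Therefore

$$E[g(\Delta)\mid\mathcal F_t]\le g(\lambda_th(x^t))\le V(x^t)+\lambda_tV'(x^t;h(x^t)),$$

and (6) follows with $C_V:=C(\operatorname{diam}X)^2$.

Put $d_t:=V(x^{t+1})-V(x^t)$ and $\bar d_t:=E[d_t\mid\mathcal F_t]$. Since $|d_t|$ is at most a constant times $\lambda_t$, the series $\sum(d_t-\bar d_t)$ converges almost surely. As $V$ is bounded on $X$, the partial sums of $\sum\bar d_t$ are then bounded. If $\omega\subset U$, then $x^t\in U$ eventually, and by (6) the positive parts of the $\bar d_t$ are summable. Thus $\sum\bar d_t$ converges, and so does $V(x^t)$. □

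## 3. CONVERGENCE

We begin with the main result.

**Theorem 1.** *(An exact condition for cobweb convergence)*

*Consider the following statements.*

*(a) Any two distinct points of $X$ are separated by a Lyapunov function on $X$.*

*(b) For every limit set $\Lambda$, any two distinct points of $\Lambda$ are separated by a Lyapunov function on some neighborhood of $\Lambda$.*

*(c) The map $f$ is learnable.*

*Then (a) ⇒ (b) ⇒ (c). Under (3) the three statements are equivalent.*

Proof. A Lyapunov function on $X$ is one on $R^N$, so (a) implies (b).

Assume (b). Let $U$ be a finite union of open balls with rational centers and radii. The Lyapunov functions on $U$, restricted to $X$, form a subset of the separable space $C(X)$. Choose a countable dense subfamily $\mathcal V_U$. It separates the same pairs of points of $X$ as the full family.

There are countably many sets $U$. Hence, outside a single null event, $\omega$ is a limit set and every $V\in\mathcal V_U$ is constant on $\omega$ whenever $\omega\subset U$. Every neighborhood of the compact set $\omega$ contains such a set $U\supset\omega$. By (b), $\omega$ is therefore a single point. Being invariant, it is a fixed point of $f$.

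Finally, suppose that (3) holds and (a) fails. Then some class has more than one point, and Theorem 2(ii) below shows that (c) fails. □

**Theorem 2.** *(Attainability of classes)*

*(i) For every market with mean map $f$, all admissible stepsizes, and every $x^0\in X$, the set $\omega$ lies almost surely within one class.*

*(ii) Assume (3). Let $\Lambda$ be a class with more than one point, let $x^0\in\Lambda$, and let $\varepsilon>0$. There are a market with mean map $f$ and admissible stepsizes such that $P(\omega=\Lambda)\ge1-\varepsilon$.*

The proof uses an auxiliary game in which a gambler tries to reach an open set $O\subset R^N$. Fix $\beta,\eta>0$. A *plan* from $y$ is a finite rooted tree whose nodes carry positions in $R^N$, with $y$ at the root. At a non-terminal node with position $z$, the plan prescribes one of two moves.

- A *drift* of duration $s>0$ leads to $\Phi(s,z)$ and costs $\beta s$.
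- A *bet* leads to one of two points $z_1,z_2$ having $z$ strictly between them. The probabilities are those that give the increment $Z$ mean zero. The cost is $|Z|^2$.

A leaf with position in $O$ is *good* and costs nothing. Any other leaf is *bad* and costs $\eta$. Let $W_{O,\beta}(y)$ be the infimum of the expected total cost over all plans from $y$.

**Lemma 1.** *The function $W_{O,\beta}$ takes values in $[0,\eta]$ and is Lipschitz with modulus $2\sqrt\eta$. If $O$ meets a class $\Lambda$, then $\max_\Lambda W_{O,\beta}\to0$ as $\beta\downarrow0$.*

Proof. Write $W=W_{O,\beta}$. Stopping at once shows that $0\le W\le\eta$ and that $W=0$ on $O$. Starting with a drift or a bet gives

$$W(y)\le W(\Phi(s,y))+\beta s,\qquad W(y)\le EW(y+Z)+E|Z|^2. \tag{7}$$

Since $E|Z|^2=E|y+Z|^2-|y|^2$, the second inequality says that $W+|\cdot|^2$ is convex. So for each $y$ there is a vector $q$ with

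$$W(y+z)\ge W(y)+\langle q,z\rangle-|z|^2\quad\text{for all }z.$$

Taking $z=q/2$ yields $|q|\le2\sqrt\eta$. Hence $W(y)-W(y+z)\le2\sqrt\eta\,|z|+|z|^2$ for all $y,z$. Subdividing the segment from $y$ to $y+z$ removes the quadratic term.

As $\beta\downarrow0$, the functions $W_{O,\beta}$ decrease to a limit $W^0$. Then $W^0+|\cdot|^2$ is convex, and by (7), $W^0$ does not decrease along (4). Thus $-W^0$ is a Lyapunov function on $X$, and so is constant on $\Lambda$. The constant is zero because $O$ meets $\Lambda$. Dini's theorem makes the convergence uniform on $\Lambda$. □

Moves can be *cut* without changing the expected cost of a plan. A drift can be split into two drifts. A bet from $z$ to $\{z_1,z_2\}$ can be replaced by a bet to $\{z_1',z_2'\}$, where $z_i'\in\,]z,z_i]$, followed by a bet from $z_i'$ to $\{z_1,z_2\}$ if $z_i'\ne z_i$. The final distribution is unchanged, since it is determined by its mean. The expected cost is unchanged, since martingale increments are orthogonal.

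The gambler can bet without drifting. A market cannot, because a step of size $\lambda$ brings noise of order at most $\lambda$ together with the drift $\lambda h$. In the following construction the forecast therefore runs ahead of the gambler by a time $\ell$. The gambler's betting costs will pay for that lead.

**Proof of Theorem 2.** For (i), apply Proposition 1 with $U=R^N$ to a countable family of Lyapunov functions on $X$ that is dense among them in $C(X)$. We prove (ii) in five steps.

*Step 1: Constants and targets.* Let $H$ be a bound and $K$ a Lipschitz modulus of $h$ on $R^N$. By (3) there is $r>0$ such that $X$ contains the closed ball of radius $2r$ about every $f(x)$. Put

$$R:=3H+2r,\qquad \kappa:=r^2/4,$$

and fix $\eta>0$ so small that

$$2\sqrt\eta\,(2KR+r)\le\kappa/2. \tag{8}$$

Take distinct $a,b\in\Lambda$ and let $d:=|a-b|/6$. Choose points $c_0=x^0,c_1,c_2,\dots$ of $\Lambda$ that accumulate at every point of $\Lambda$ and satisfy $|c_{n+1}-c_n|\ge3d$. To obtain them, list each element of a countable dense subset infinitely often, and insert $a$, $b$, or both between consecutive terms.

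Fix $\lambda_*\in\,]0,1/2]$ with $2R\lambda_*<d$, and put $m:=\min\{\eta,\kappa\lambda_*^2\}$. Choose positive numbers $\alpha_1,\alpha_2,\dots$ with $2\sum\alpha_n\le\varepsilon m$. For $n\ge0$ let $O_n$ be the open ball about $c_n$ with radius

$$\delta_n:=\min\{d,\ \alpha_{n+1}/(4\sqrt\eta)\}.$$

Consecutive balls are at distance at least $d$ from each other. For $n\ge1$, Lemma 1 provides a positive $\beta_n\le\min\{\alpha_n,2\kappa\lambda_*\}$ such that $W_n:=W_{O_n,\beta_n}<\alpha_n/2$ on $\Lambda$. By the Lipschitz bound,

$$W_n<\alpha_n\quad\text{on }O_{n-1}. \tag{9}$$

*Step 2: One market period.* A *state* $(x,\ell,n)$ consists of a forecast $x\in X$, a lead $\ell\in[0,\lambda_*]$, and a target index $n\ge1$. The initial state is $(x^0,0,1)$. In state $(x,\ell,n)$ put

$$\lambda:=\max\{\ell,\ \beta_n/(2\kappa)\}\le\lambda_*,\qquad y:=x-\ell h(x). \tag{10}$$

Choose a plan for $W_n$ from $y$ with expected cost at most $W_n(y)+\beta_n\lambda/2$. To each of its good leaves attach a plan for $W_{n+1}$ with expected cost at most $\alpha_{n+1}$. This is possible by (9).

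Run the combined plan, recording the total drift time $\sigma$ and the sum $M$ of the increments of the bets. Stop as soon as one of the following occurs:

- (A) $\sigma=\ell+\lambda$;
- (B) $|M|=r\lambda$;
- (C) a bad leaf is reached.

A move that would overshoot (A) or (B) is cut at the threshold. The run has finitely many outcomes.

Since $\ell\le\lambda$, all positions during the run are within $R\lambda$ of $x$. As $2R\lambda<d$, the run cannot visit both $O_n$ and $O_{n+1}$. So it never reaches a good leaf of an attached plan, and one of (A), (B), (C) does occur.

From now on $\sigma$ and $M$ denote the final values, and $y'$ the final position. Let $I=1$ if the run has reached a good leaf of the first plan, and $I=0$ otherwise. Set

$$x':=x+\lambda h(x)+M\pm u,\qquad \ell':=\ell+\lambda-\sigma\in[0,2\lambda],\qquad n':=n+I. \tag{11}$$

The sign is decided by an independent fair coin. The vector $u$ may depend on the outcome of the run and satisfies $|u|\le r\lambda^2$. It will be chosen in Step 4.

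Optional stopping gives $EM=0$. Thus $x'=(1-\lambda)x+\lambda p$, where

$$p:=f(x)+(M\pm u)/\lambda\in X,\qquad Ep=f(x). \tag{12}$$

We declare *failure* if (C) occurs or $\ell'>\lambda_*$. Otherwise the next state is $(x',\ell',n')$.

*Step 3: A supermartingale.* Put $A_n:=2\sum_{k>n}\alpha_k$ and, for $0\le\ell\le1$,

$$\Psi(x,\ell,n):=W_n(x-\ell h(x))+\kappa\ell^2+\beta_n(1-\ell)+A_n\ \ge0.$$

In case (C) let $\Psi':=\eta$ and $w':=\eta$. Otherwise let $\Psi':=\Psi(x',\ell',n')$ and $w':=W_{n'}(y')$. We claim that

$$E\Psi'\le\Psi(x,\ell,n)-\kappa\lambda^2/2. \tag{13}$$

Consider the whole cost of the first plan plus, on $\{I=1\}$, the whole cost of the attached plan. The bets made during the run have expected cost $E|M|^2$. The drifts made during the run cost at least $\beta_n\sigma(1-I)$. The remaining cost has conditional expectation at least $w'$, because a subtree of a plan is a plan. Comparing with the upper bounds in Step 2, we get

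$$E\big[\,|M|^2+\beta_n\sigma(1-I)+w'\,\big]\le W_n(y)+\beta_n\lambda/2+\alpha_{n+1}EI. \tag{14}$$

Next we bound the terms of $\Psi'$ outside case (C). Let $y(s)$ be the gambler's position at drift time $s$. Then $y'=y+\int_0^\sigma h(y(s))\,ds+M$, and (10), (11) give

$$x'-\ell'h(x')-y'=\ell'\,[h(x)-h(x')]+\int_0^\sigma[h(x)-h(y(s))]\,ds\pm u.$$

Here $\ell'+\sigma\le2\lambda$, and both $x'$ and $y(s)$ are within $R\lambda$ of $x$. So the right side has norm at most $(2KR+r)\lambda^2$. By Lemma 1 and (8),

$$W_{n'}(x'-\ell'h(x'))\le w'+\kappa\lambda^2/2.$$

In case (A) we have $\ell'=0$. In case (B) we have $\ell'\le2\lambda=2|M|/r$. In either case

$$\kappa\ell'^2\le|M|^2.$$

Furthermore,

$$\beta_{n'}(1-\ell')\le\beta_n(1-\ell-\lambda)+\beta_n\sigma(1-I)+\alpha_{n+1}I.$$

This is an equality if $I=0$. If $I=1$, it follows from $\beta_{n+1}\le\alpha_{n+1}$ and $\ell+\lambda\le1$. Finally, $A_{n'}=A_n-2\alpha_{n+1}I$. Adding these four relations yields

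$$\Psi'\le w'+|M|^2+\beta_n\sigma(1-I)+\kappa\lambda^2/2+\beta_n(1-\ell-\lambda)+(A_n-\alpha_{n+1}I).$$

This bound also holds in case (C), since then $\Psi'=w'$ and the other summands are nonnegative. Taking expectations and using (14), we obtain

$$E\Psi'\le\Psi(x,\ell,n)-\kappa\ell^2-\beta_n\lambda/2+\kappa\lambda^2/2.$$

By (10), $\kappa\ell^2+\beta_n\lambda/2\ge\kappa\lambda^2$. This proves (13).

*Step 4: The market.* Iterating Step 2 until failure produces a tree of histories with finitely many nodes at each date. We build it date by date, and choose the vectors $u$ one at a time so that different nodes carry different forecasts. Each choice has to avoid only finitely many values.

Let $\xi$ be uniform on $[0,1]$. If $x$ is the forecast at a node without failure, let $p(x,\cdot)$ be a step function with the distribution (12). For all other $x$ let $p(x,\cdot):=f(x)$. Only countably many $x$ are exceptional, so $p$ is jointly measurable. Its mean map is $f$.

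Use the stepsize (10) until failure, and $\lambda_t=1/(t+2)$ afterwards. The observed forecasts identify the nodes visited, so $\lambda_t$ is $\mathcal F_t$-measurable. Until failure, (1) is the process constructed in Step 2.

*Step 5: Conclusion.* Let $\Psi_t$ be the value of $\Psi$ at date $t$, frozen at the value $\Psi'$ upon failure. By (13) it is a nonnegative supermartingale. By (9),

$$\Psi_0\le\alpha_1+\beta_1+A_1\le2\sum\alpha_n\le\varepsilon m.$$

At failure $\Psi_t\ge m$. Hence failure has probability at most $\varepsilon$.

Summing (13) shows that $\sum\lambda_t^2<\infty$ almost surely on the event of no failure. Consider such a path. Since $\lambda_t\to0$, while $\lambda_t\ge\beta_n/(2\kappa)$ as long as the target index equals $n$, the index passes through all positive integers. At the date when it leaves $n$, we have $|x^t-c_n|\le R\lambda_t+\delta_n$. Therefore $\Lambda\subseteq\omega$.

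In particular $\{x^t\}$ does not converge on this path. As $|x^{t+1}-x^t|\le\lambda_t\operatorname{diam}X$, it follows that $\sum\lambda_t=\infty$. On paths with failure, (2) is evident. So the stepsizes are admissible. Part (i) now shows that $\omega=\Lambda$ almost surely on the event of no failure. □

Learnability is a qualitative property. Theorem 1 turns it into an estimate that is uniform over markets. Given $\varepsilon>0$, put

$$T_0:=0,\qquad T_{k+1}:=\inf\{t>T_k:|x^t-x^{T_k}|\ge\varepsilon\}.$$

Let $J_\varepsilon$ be the number of $k\ge1$ with $T_k<\infty$.

**Corollary 1.** *(Number of swings in opinion)*

*Assume (3), and let $f$ be learnable. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*

$$EJ_\varepsilon\le C_\varepsilon\Big(1+E\sum\lambda_t^2\Big)$$

*for every market with mean map $f$, all admissible stepsizes, and every $x^0\in X$.*

Proof. By Theorem 1, statement (a) holds. By compactness and scaling, there are finitely many Lyapunov functions $V_i$ on $X$ with $\sum_i[V_i(a)-V_i(b)]^2\ge1$ whenever $a,b\in X$ and $|a-b|\ge\varepsilon$.

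Let $V$ be one of them, shifted so that $-B\le V\le0$ on $X$. Fix a date $T$ and put $Y_k:=V(x^{T_k\wedge T})$. Then

$$(Y_{k+1}-Y_k)^2=Y_{k+1}^2-Y_k^2-2Y_k(Y_{k+1}-Y_k),\qquad 0\le-2Y_k\le2B.$$

Optional stopping in (6) gives $E\sum_k(Y_{k+1}-Y_k)^2\le B^2+2BC_VE\sum\lambda_t^2$. Sum over the $V_i$ and let $T\to\infty$. □

Condition (b) can often be checked by linearization. The next result admits continua of rational forecasts of any dimension, whether stable or unstable. For the deterministic theory of such continua, see [1].

**Corollary 2.** *(Convergence with manifolds of fixed points)*

*Suppose every limit set with more than one point lies in an embedded $C^1$ manifold $\mathcal M\subset\operatorname{int}X$ of fixed points, near which $f$ has a Lipschitz derivative. Suppose also that at each $z\in\mathcal M$ the matrix $\nabla h(z)$ has $N-\dim\mathcal M$ eigenvalues off the imaginary axis, counted with multiplicity. Then $f$ is learnable.*

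Proof. Let $\Lambda\subseteq\mathcal M$ be such a limit set, and let $\mathcal M_0$ be a compact neighborhood of $\Lambda$ in $\mathcal M$. By the eigenvalue count, the kernel of $\nabla h(z)$ is the tangent space at $z$, and the range of $\nabla h(z)$ is a complement of it. Let $\Pi(z)$ be the projection onto the kernel along the range. It is a spectral projection with a uniform spectral gap, so it is Lipschitz on $\mathcal M_0$.

For $z,z'\in\mathcal M_0$, Taylor's formula gives $\nabla h(z)(z'-z)=O(|z'-z|^2)$. Hence

$$z'-z-\Pi(z)(z'-z)=O(|z'-z|^2).$$

This estimate and the Lipschitz continuity of $\Pi$ are the hypotheses of Whitney's extension theorem [16, Chapter VI]. It yields a map $\pi:R^N\to R^N$ with Lipschitz derivative such that $\pi(z)=z$ and $\nabla\pi(z)=\Pi(z)$ on $\mathcal M_0$.

On its range, $\nabla h(z)$ has no eigenvalue on the imaginary axis. So there is a symmetric matrix $Q(z)$, possibly indefinite, with

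$$2\langle v,Q(z)\nabla h(z)v\rangle<-|v|^2$$

for all nonzero $v$ in that range. This condition is open in $z$ and convex in $Q$. By a partition of unity we may therefore take $Q$ smooth near $\mathcal M_0$. Put $L(x):=\langle h(x),Q(x)h(x)\rangle$.

For $x$ near $\Lambda$, let $z$ be a nearest point of $\mathcal M_0$, and let $\rho:=|x-z|$. Then $x-z$ is normal to $\mathcal M$. So $v:=\nabla h(z)(x-z)$ has norm between two positive multiples of $\rho$, and $h(x)=v+O(\rho^2)$. Since $\Pi(z)v=0$, we get

$$\nabla\pi(x)h(x)=O(\rho^2),\qquad L'(x;h(x))\le-|v|^2+O(\rho^3).$$

For large $k$ the functions $\pi_i+kL$, $i=1,\dots,N$, multiplied by a smooth cutoff equal to one near $\Lambda$, are thus Lyapunov functions on a neighborhood of $\Lambda$. On $\Lambda$ they equal the coordinates. Hence (b) holds. □

We end with two markets for three goods. They show that Theorem 1 fails if "semiconcave" is replaced by "$C^1$" or by "Lipschitz".

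Measure prices from a reference point and write $x=(\theta,y)\in R\times R^2$. Let $G:R^2\to R$ be even, positively homogeneous of degree one, and smooth away from the origin. Put

$$A:=\begin{pmatrix}-1&4\\0&-1\end{pmatrix},\qquad \psi(y):=\langle\nabla G(y),Ay\rangle,\qquad\psi(0):=0.$$

Then $\psi$ is even, positively homogeneous of degree one, and Lipschitz. Let $\chi(\theta)$ be $\theta$ minus its projection onto $[-1,1]$, and define

$$h(\theta,y):=c\,\big(-\chi(\theta)-\psi(y),\ Ay\big).$$

Take $X:=[-b,b]\times\mathcal E$. Here $\mathcal E:=\{y:\langle y,Qy\rangle\le1\}$, the positive definite matrix $Q$ solves $A^{\top}Q+QA=-\mathrm{Id}$, and $b>1+\max_{\mathcal E}|\psi|$. For small $c>0$ the map $f(x)=x+h(x)$ satisfies (3).

The fixed points form the segment $\Gamma:=[-1,1]\times\{0\}$. Along (4), $y$ decays exponentially, and so does $\chi(\theta)$ when $y=0$. Hence all limit sets lie in $\Gamma$. The segment is itself a limit set, so [11, Theorem 1] does not apply. The quantity $\theta+G(y)$ is conserved while $|\theta|\le1$.

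Let $\varphi$ range over the smooth nondecreasing functions whose derivative has compact support in $]-1,1[$. The Lipschitz functions $\varphi(\theta+G(y))$ are constant along solutions near $\Gamma$, and they separate the points of $\Gamma$.

**Example 1.** *(Kinks are needed)* Let $G(y)=|y|$. Since $\theta+|y|$ is convex and Lipschitz, the functions $-\varphi(\theta+|y|)$ are semiconcave. By Theorem 1, $f$ is learnable.

Now let $V$ be any $C^1$ function that does not increase along solutions near $\Gamma$. For $|\theta|<1$, add the inequalities $\langle\nabla V,h\rangle\le0$ at the points $(\theta,\pm sy)$, divide by $s$, and let $s\downarrow0$. This gives $\partial_\theta V(\theta,0)\,\psi(y)\ge0$ for all $y$. But $\psi(y)=\langle y,Ay\rangle/|y|$ takes both signs. So $V$ is constant on $\Gamma$. □

**Example 2.** *(Arbitrary kinks are not allowed)* Let $G(y)=(y_1^2-y_2^2)/|y|$. Take any Lyapunov function $V$ on $X$ and put $v(\theta):=V(\theta,0)$. For $|\theta|<1$ and small $y$, the solutions from $(\theta,\pm y)$ both tend to $(\theta+G(y),0)$. Therefore

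$$v(\theta+G(y))\le\tfrac12\,[V(\theta,y)+V(\theta,-y)]\le v(\theta)+C|y|^2.$$

The choices $y=(s,0)$ and $y=(0,s)$ give $v(\theta\pm s)\le v(\theta)+Cs^2$ for small $s>0$. So the Lipschitz function $v$ has derivative zero almost everywhere in $[-1,1]$, and $\Gamma$ lies in one class. By Theorem 1, $f$ is not learnable, although Lipschitz functions conserved near $\Gamma$ separate its points. □

## 4. CONCLUDING REMARKS

Producers can settle on a rational forecast even when the mean dynamics have large limit sets. For Lipschitz mean maps with interior values, they do so in every market and under all admissible stepsizes exactly when semiconcave Lyapunov functions separate points. The supermartingale method is thus complete for this problem, provided concave kinks are admitted.

The sufficient condition covers the whole setting of [11]. The converse is narrower in scope: it uses (3), stepsizes that react to past prices, and a price function that may be discontinuous in the forecast. We have not shown that the condition remains necessary when stepsizes must be fixed in advance, or when $p(\cdot,\xi)$ must be continuous. Exact conditions for those smaller families are left open.
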